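# On a two-step proof of the complexity of high-order regularization with sufficient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**
Birgin, Gardenghi, Martínez, and Santos (Optim Lett 14:815–838, 2020) analyzed a $p$-th order regularization method with step control and a sufficient descent test. Their main theorem gives evaluation complexity $O(\epsilon^{-(p+1)/p})$ when the objective is bounded below, the Taylor errors at the trial steps have the usual order, and the subproblems can be solved. We prove it under the same hypotheses, for every $p$, norm, and choice of parameters, without auxiliary lemmas. The proof exhibits one trial that cannot be rejected and then inspects the gradient after the shortest step. The estimates are standard, and the saving is in the argument built on them. The published constants are false in general, and we correct them. The same argument covers the variant that inherits its regularization parameter, provided that the parameters satisfy one inequality or the derivatives are bounded at the iterates. An example with $p=4$ shows that some such restriction is necessary.

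**Keywords** Unconstrained minimization · High-order models · Regularization · Complexity

## 1 Introduction

Cubic regularization, which goes back to Griewank [9], received its worst-case analysis in 2006, when Nesterov and Polyak [12] proved that $O(\epsilon^{-3/2})$ evaluations bring the gradient norm below $\epsilon$ if the objective is bounded below and has a Lipschitz Hessian. Cartis, Gould, and Toint [4] obtained this bound for an adaptive method with inexact steps, and it was extended in [2] to $O(\epsilon^{-(p+1)/p})$ for models of order $p$. Acceptance tests that compare the decrease with a power of the step length were used in [3,10]. In [1], such a test was combined with a null initial regularization parameter and a step control. The resulting method is discussed and benchmarked in [6].

The analyses in [1,2,5] share one plan. They bound the regularization parameter, bound every accepted step from below, sum the resulting decreases, and count the rejected trials. The summation is studied abstractly in [7], and a recent scheme for methods without acceptance tests is given in [11]. In [1], where termination of each iteration must also be shown, the plan takes three lemmas and a theorem.

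The present note proves the main result, [1, Theorem 1], in two steps.

1. We name in advance a trial index $N$ that no iteration can pass. This one fact gives well-definiteness, the bound on the regularization parameter, and the cost of an iteration.
2. We estimate the gradient at one iterate only, the one that follows the shortest step. No lower bound on the steps or on the decrease per iteration is needed.

We know of no shorter complete proof for this algorithm, but we claim no new analytic estimate. Inequalities (11) and (12) below appear in [1,2], the latter for the Euclidean norm. Deducing a rate from a summed power of the step lengths is the device of [12, Theorem 1].

The constants printed in [1] cannot be proved, since they fail for $f(x)=x^2$. We correct them, and we recover the printed iteration bound exactly for the Euclidean norm under a mild condition on the parameters. The second theorem of [1] needs an additional hypothesis, and we give two that suffice.

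Section 2 recalls the algorithm, and Sect. 3 contains the proof. Section 4 treats the second updating rule of [1]. Section 5 justifies the corrections by examples, and Sect. 6 concludes.

**Notation** We fix any norm $\|\cdot\|$ on $\mathbb{R}^n$, write $\|\cdot\|_*$ for its dual, and set $\kappa=\max\{\|u\|:\|u\|_*\le 1\}$. We have $\kappa=1$ for the Euclidean norm and for all $\ell_q$ norms with $q\ge2$, hence for both regularization norms considered in [1].

## 2 Model algorithm

Let $f:\mathbb{R}^n\to\mathbb{R}$ be the function to be minimized, and let $T_p(x,s)$ be the Taylor polynomial of degree $p\ge1$ of $f(x+s)$ at $x$. For $\sigma\ge0$, the model is

$$m_p(x,s,\sigma)=T_p(x,s)+\frac{\sigma}{p+1}\|s\|^{p+1}. \tag{1}$$

A norm is 1-Lipschitz with respect to itself, so its gradient has dual norm at most one. Therefore, wherever the model is differentiable,

$$\|\nabla_s m_p(x,s,\sigma)-\nabla_sT_p(x,s)\|\le\kappa\sigma\|s\|^p. \tag{2}$$

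(See [8] for methods designed for non-smooth norms.) The following is Algorithm 2.1 of [1], with its regularization parameters written in closed form.

**Algorithm 2.1**

**Input.** A point $x^0$, positive numbers $\alpha,\theta,\eta_1,\eta_2,\sigma_{\rm low}$, an integer $J\ge0$, and $\gamma>1$. Put $\tau_k=\sigma_{\rm low}$ for all $k$.

Iteration $k=0,1,\dots$ runs through the *trials* $j=0,1,\dots$, with

$$\sigma_{k,0}=0,\qquad \sigma_{k,j}=\gamma^{j-1}\tau_k\quad(j\ge1),$$

until one is accepted. Trial $j$ has three steps.

**Step 1.** Seek $s=s^{k,j}$ such that

$$m_p(x^k,s,\sigma_{k,j})\le f(x^k), \tag{3}$$

$$\|\nabla_s m_p(x^k,s,\sigma_{k,j})\|\le\theta\|s\|^p. \tag{4}$$

If $j=0$ and no such $s$ is found, reject the trial.

**Step 2.** If $j<J$, reject the trial unless it passes the step control

$$\frac{f(x^k)-T_p(x^k,s)}{\max\{1,|f(x^k)|\}}\le\eta_1\quad\text{and}\quad\frac{\|s\|_\infty}{\max\{1,\|x^k\|_\infty\}}\le\eta_2. \tag{5}$$

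**Step 3.** Evaluate $f(x^k+s)$ and reject the trial unless

$$f(x^k+s)\le f(x^k)-\alpha\|s\|^{p+1}. \tag{6}$$

On acceptance, set $j_k=j$, $\sigma_k=\sigma_{k,j}$, $s^k=s$, and $x^{k+1}=x^k+s^k$.

Each trial costs at most one functional evaluation, and derivatives are computed once per iteration. As in [1], our counts leave out the evaluation of $f(x^0)$.

## 3 Well-definiteness and complexity

The two assumptions are those of [1].

**Assumption A1** There are constants $\xi_1,\xi_2\ge0$ such that every trial step $s=s^{k,j}$ satisfies

$$f(x^k+s)-T_p(x^k,s)\le\xi_1\|s\|^{p+1}, \tag{7}$$

$$\|\nabla f(x^k+s)-\nabla_sT_p(x^k,s)\|\le\xi_2\|s\|^p. \tag{8}$$

**Assumption A2** Step 1 always takes finitely many operations, and it returns a step whenever $j\ge1$.

Write $\bar J=\max\{1,J\}$ and $\bar\sigma=(p+1)(\xi_1+\alpha)$, and define

$$\sigma_{\max}=\max\{\gamma^{\bar J-1}\sigma_{\rm low},\bar\sigma\},\qquad N=\left\lceil\log_\gamma\frac{\sigma_{\max}}{\sigma_{\rm low}}\right\rceil+1,\qquad \sigma_*=\gamma^{N-1}\sigma_{\rm low}. \tag{9}$$

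Here $\sigma_{\max}$ is the constant of [1], and $\sigma_*$ is that constant rounded up to a value that the algorithm can try. In particular, $N\ge\bar J$ and $\bar\sigma\le\sigma_{\max}\le\sigma_*<\gamma\sigma_{\max}$. Given $\epsilon>0$ and a lower bound $f_{\rm low}$ for $f$, put $\Delta=f(x^0)-f_{\rm low}$ and

$$Q(\sigma)=\frac{(\xi_2+\theta+\kappa\sigma)^{(p+1)/p}}{\alpha}\,\frac{\Delta}{\epsilon^{(p+1)/p}}. \tag{10}$$

**Theorem 1** *Let Algorithm 2.1 satisfy Assumptions A1 and A2, let $f\ge f_{\rm low}$, and let $\epsilon>0$. Then every iteration terminates, with at most $N+1$ functional evaluations, and one of the first $K=\lfloor Q(\sigma_*)\rfloor+1$ iterations produces $x^{k+1}$ with $\|\nabla f(x^{k+1})\|\le\epsilon$.*

*Proof* Adding (3) and (7) gives, for every trial step $s=s^{k,j}$,

$$f(x^k+s)\le f(x^k)-\Big(\frac{\sigma_{k,j}}{p+1}-\xi_1\Big)\|s\|^{p+1}. \tag{11}$$

So a trial with $j\ge\bar J$ and $\sigma_{k,j}\ge\bar\sigma$ cannot be rejected: it has a step by A2, it skips (5), and it satisfies (6). Trial $N$ is of this kind. Hence every iteration ends with $j_k\le N$, and so with $\sigma_k\le\sigma_*$.

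Let $s^k$ be the shortest of $s^0,\dots,s^{K-1}$. Summing (6) over these $K$ steps gives $K\alpha\|s^k\|^{p+1}\le\Delta$. By (8), (4), (2), and the triangle inequality,

$$\|\nabla f(x^{k+1})\|\le(\xi_2+\theta+\kappa\sigma_k)\|s^k\|^p. \tag{12}$$

The right-hand side is at most $(\xi_2+\theta+\kappa\sigma_*)\big(\Delta/(\alpha K)\big)^{p/(p+1)}$, which is less than $\epsilon$ because $K>Q(\sigma_*)$. □

This completes the proof of the main theorem. The rest of the section compares its constants with the published ones.

Theorem 1 of [1] states $\lfloor Q(\sigma_{\max})\rfloor+1$ iterations, with $1$ in place of $\kappa$, and $\lfloor\log_\gamma(\sigma_{\max}/\sigma_{\rm low})\rfloor+1$ evaluations per iteration. There are three differences, and Example 1 in Sect. 5 shows that each correction is needed.

- The parameter moves by factors of $\gamma$ and can overshoot $\sigma_{\max}$. This accounts for $\sigma_*$, which equals $\sigma_{\max}$ whenever $\gamma^{\bar J-1}\sigma_{\rm low}\ge\bar\sigma$.
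- The trial $j=0$ and the overshoot may each cost an evaluation. Thus $N+1$ exceeds the published count by one or two.
- The formula used in [1] for the gradient of the regularization term is the Euclidean one. Other norms introduce $\kappa$.

An overshoot also yields extra descent, and this often restores the published iteration bound.

**Proposition 1** *Under the hypotheses of Theorem 1, one may take $K=\lfloor\gamma^{1/p}Q(\sigma_{\max})\rfloor+1$. If $\alpha\gamma\le p\,\xi_1$, one may take $K=\lfloor Q(\sigma_{\max})\rfloor+1$, which is the bound of [1] when $\kappa=1$.*

*Proof* Consider an iteration with $\|\nabla f(x^{k+1})\|>\epsilon$. Put

$$t=\max\{1,\sigma_k/\sigma_{\max}\}\le\gamma,\qquad w=\alpha t+(t-1)\xi_1,\qquad C=\xi_2+\theta+\kappa\sigma_{\max}.$$

The decrease in $f$ is at least $w\|s^k\|^{p+1}$, by (6) if $t=1$ and by (11) if $t>1$. Inequality (12) holds for every accepted step and gives $\|s^k\|^p>\epsilon/(tC)$. Hence the decrease is at least

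$$\frac{w}{\alpha t^{1+1/p}}\cdot\alpha\Big(\frac{\epsilon}{C}\Big)^{(p+1)/p}.$$

The first factor is at least $\gamma^{-1/p}$. If $\alpha\gamma\le p\xi_1$, it is at least $1$, because $\alpha t^{1+1/p}\le\alpha t\,(1+(t-1)/p)\le w$. The total decrease is at most $\Delta$, so there are at most $\gamma^{1/p}Q(\sigma_{\max})$ such iterations in general, and at most $Q(\sigma_{\max})$ in the second case. □

For $p=3$ and the values $\alpha=10^{-8}$, $\gamma=10$ used in [1], the condition reads $\xi_1\ge10^{-7}/3$.

## 4 An inherited regularization parameter

**Algorithm 4.1** Given also $\gamma_1\in(0,1)$, proceed as in Algorithm 2.1, but with

$$\tau_0=\sigma_{\rm low},\qquad\tau_{k+1}=\gamma_1\max\{\tau_k,\sigma_k\}.$$

Since $\sigma_k$ is either zero or at least $\tau_k$, this is Algorithm 4.1 of [1], where $\gamma$ and $\tau_k$ are called $\gamma_2$ and $\sigma_k^{\rm ini}$.

With this rule, rejections by the step control can accumulate from one iteration to the next. The bound on $\sigma_k$ in [1, Lemma 6] overlooks this, and Example 2 shows that it cannot be repaired by changing a constant. We therefore add a hypothesis. The count of trials below is the usual multiplicative one [1,4].

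**Theorem 2** *Let Algorithm 4.1 satisfy Assumptions A1 and A2, let $f\ge f_{\rm low}$, and let $\epsilon>0$. Then every iteration terminates. Suppose also that one of the following holds:*

(a) *$\gamma_1\gamma^{\bar J-1}\le1$;*

(b) *the derivatives of $f$ of orders $1,\dots,p$ are bounded on the set of iterates.*

*Then all $\sigma_k$ are bounded by some $\hat\sigma\ge\sigma_{\rm low}$ independent of $\epsilon$. In case (a), one may take $\hat\sigma=\max\{\gamma^{\bar J-1}\sigma_{\rm low},\gamma\bar\sigma\}$. In case (b), $\hat\sigma$ also depends on the bound on the derivatives. An iterate with gradient norm at most $\epsilon$ is produced within $K=\lfloor Q(\hat\sigma)\rfloor+1$ iterations, which use at most*

$$2K+\Big\lfloor\log_\gamma\frac{\hat\sigma}{\sigma_{\rm low}}+(K-1)\,|\log_\gamma\gamma_1|\Big\rfloor \tag{13}$$

*functional evaluations.*

*Proof* By (11), a trial with $j\ge\bar J$ and $\sigma_{k,j}\ge\bar\sigma$ is still never rejected, so every iteration terminates. If $j_k>\bar J$, the rejected trial $j_k-1$ had parameter below $\bar\sigma$. Hence

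$$\sigma_k\le\max\{\gamma^{\bar J-1}\tau_k,\gamma\bar\sigma\}. \tag{14}$$

In case (a), suppose that $\gamma^{\bar J-1}\tau_k\le\hat\sigma$, as is true for $k=0$. Then $\max\{\tau_k,\sigma_k\}\le\hat\sigma$ by (14), and so $\gamma^{\bar J-1}\tau_{k+1}\le\gamma_1\gamma^{\bar J-1}\hat\sigma\le\hat\sigma$. The bound follows by induction.

In case (b), choose $M$ such that $|f(x^k)-T_p(x^k,s)|\le M\max\{\|s\|,\|s\|^p\}$ for all $k$ and $s$. By (3), a trial with parameter $\sigma>(p+1)M$ has $\|s\|^p\le(p+1)M/\sigma<1$. So there is $\sigma'\ge\bar\sigma$, independent of $k$, such that every trial with parameter at least $\sigma'$ passes (5) and is accepted. Thus $\sigma_k\le\max\{\tau_k,\gamma\sigma'\}$, and induction gives the bound $\hat\sigma=\max\{\sigma_{\rm low},\gamma\sigma'\}$.

The second paragraph of the proof of Theorem 1 now applies, with $\hat\sigma$ in place of $\sigma_*$, and gives the iteration bound. Finally, $\tau_{k+1}\ge\gamma_1\gamma^{j_k-1}\tau_k$ for every $k$, and $\tau_K\le\gamma_1\hat\sigma$. Multiplying these inequalities gives

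$$\gamma_1^{K}\,\gamma^{\sum_{k<K}(j_k-1)}\,\sigma_{\rm low}\le\gamma_1\hat\sigma .$$

Taking logarithms bounds the number of trials, $\sum_{k<K}(j_k+1)$, by (13). □

If (a) holds and $J\ge2$, then $\hat\sigma$ does not exceed the constant $\gamma^{J-1}\max\{\sigma_{\rm low},\bar\sigma\}$ of [1]. In that case, for $\kappa=1$, both bounds of [1, Theorem 2] follow as printed. The experiments in [1] with $J\in\{10,20\}$ violate (a), but (b) covers them whenever the iterates stay bounded and the derivatives are continuous.

## 5 Examples

Neither example is used in the proofs above.

**Example 1 (the published constants).** Take $n=p=1$, $f(x)=x^2$, $x^0=1$, $f_{\rm low}=0$, $J=0$, and $\alpha=\theta=\sigma_{\rm low}=1$. Use the norm $\lambda|\cdot|$, where $\lambda\ge1$, $\gamma\ge2$, and $\gamma\lambda^2>2$. Assumption A1 holds with $\xi_1=1$ and $\xi_2=2$, so $\sigma_{\max}=4$.

At $x\ne0$, the step $s=-2x$ satisfies (3) and (4) for $\sigma=0$. It leaves $f$ unchanged and is rejected. For $\sigma>0$, take the model minimizer $s=-2x/(\sigma\lambda^2)$. Then $f(x+s)-f(x)=(1-\sigma\lambda^2)s^2$, so (6) holds exactly when $\sigma\ge1+\lambda^{-2}$. Thus $\sigma=1$ is rejected and $\sigma=\gamma$ is accepted. Every iteration uses three evaluations, and

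$$x^k=\Big(1-\frac{2}{\gamma\lambda^2}\Big)^k\ge1-\frac{2k}{\gamma\lambda^2}.$$

For $\epsilon=\lambda$ we need $x^k\le1/2$, which takes at least $\gamma\lambda^2/4$ iterations. The published bound is $\lfloor49/\lambda^2\rfloor+1$.

- With $\lambda=1$ and $\gamma=1000$, the published bounds are 50 iterations and one evaluation per iteration. The run takes at least 250 iterations, each with $3=N+1$ evaluations. As $\gamma\to\infty$, it also shows that the factor $\gamma^{1/p}$ in Proposition 1 has the right order for $p=1$.
- With $\lambda=10$ and $\gamma=2$, we have $\sigma_*=\sigma_{\max}$. The published bound is one iteration, and at least 50 are needed. So $\kappa$ cannot be omitted.

Algorithm 4.1 with $\gamma_1=1/\gamma$ produces the same runs.

**Example 2 (the extra hypothesis in Theorem 2).** Take $n=2$, $p=4$, the Euclidean norm, and $\eta_1=1/2$. Fix any $J$, $\gamma_1$, $\gamma$ that violate (a), so that $J\ge2$ and $\rho=\gamma_1\gamma^{J-1}>1$. Fix $\alpha,\theta,\eta_2$, and then choose $\sigma_{\rm low}\ge5\alpha$ so large that $\sum_{i\ge0}(\rho^i\sigma_{\rm low})^{-1/4}<1/2$.

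Given an integer $L\ge1$, choose $\delta>0$ with $\gamma^{J-1}\rho^L\sigma_{\rm low}\delta^5\le1$, and let

$$f(u,v)=\tfrac12u^2+W(v/\delta),\qquad W(t)=6t^4-10t^3+3t^2,\qquad x^0=(1,0).$$

Since $W'(t)=6t(4t-1)(t-1)$, the function $W$ has a local minimum $W(0)=0$ and the global minimum $W(1)=-1$. The Taylor model is exact. Hence $\xi_1=\xi_2=0$ and $\Delta=3/2$ for every $\delta$.

We construct a run of Algorithm 4.1 in which, for $k\le L$,

$$\tau_k=\rho^k\sigma_{\rm low},\qquad x^k=(u_k,0),\qquad 1-\sum_{i<k}\tau_i^{-1/4}\le u_k\le1 .$$

Assume this for some $k<L$. At the trials $j<J$, let Step 1 return a global minimizer $s$ of the model. Comparison with the step $(0,\delta)$ gives

$$T_4(x^k,s)\le f(x^k)-1+\sigma_{k,j}\delta^5/5\le f(x^k)-4/5 .$$

As $|f(x^k)|\le1/2$, these trials fail (5).

At trial $J$, let Step 1 return $s=(-d,0)$, where $d>0$ solves $\sigma_{k,J}d^4=u_k-d$. This step minimizes the model along the first axis. It is stationary for the full model because $W'(0)=0$. So it satisfies (3) and (4), and it is accepted because $\sigma_{k,J}\ge5\alpha=\bar\sigma$. Moreover, $d\le\tau_k^{-1/4}$ and $\tau_{k+1}=\rho\tau_k$, which completes the induction.

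Consequently $\|\nabla f(x^k)\|=u_k>1/2$ for all $k\le L$, and $L$ is arbitrary. Thus, when (a) fails, the number of iterations cannot in general be bounded in terms of $\epsilon$, $\Delta$, $\xi_1$, $\xi_2$, and the parameters of the algorithm.

## 6 Conclusions

The complexity theorem for Algorithm 2.1 of [1] follows, under its original hypotheses and with corrected constants, from two observations: trial $N$ is never rejected, and the shortest accepted step ends at a point with a small gradient. The proof uses each of (3), (4), (7), and (8) once.

The same observations handle the inherited regularization parameter under either hypothesis of Theorem 2. Example 2 uses $p=4$, and we have not determined whether a similar failure can occur for $p=2$ or $p=3$ under a fixed global Lipschitz constant for the $p$-th derivative.

## References

1. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A.: On the use of third-order models with fourth-order regularization for unconstrained optimization. Optim. Lett. **14**, 815–838 (2020)
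2. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368 (2017)
3. Birgin, E.G., Martínez, J.M.: The use of quadratic regularization with a cubic descent condition for unconstrained optimization. SIAM J. Optim. **27**, 1049–1074 (2017)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. Math. Program. **130**, 295–319 (2011)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Evaluation Complexity of Algorithms for Nonconvex Optimization. SIAM, Philadelphia (2022)
6. Cartis, C., Hauser, R., Liu, Y., Welzel, K., Zhu, W.: Efficient implementation of third-order tensor methods with adaptive regularization for unconstrained optimization. arXiv:2501.00404 (2025)
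7. Gratton, S., Sim, C.-K., Toint, Ph.L.: Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124 (2024)
8. Gratton, S., Toint, Ph.L.: Adaptive regularization minimization algorithms with non-smooth norms. IMA J. Numer. Anal. **43**, 920–949 (2023)
9. Griewank, A.: The modification of Newton's method for unconstrained optimization by bounding cubic terms. Technical Report NA/12, University of Cambridge (1981)
10. Martínez, J.M.: On high-order model regularization for constrained optimization. SIAM J. Optim. **27**, 2447–2458 (2017)
11. Marumo, N., Takeda, A.: A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891 (2026)
12. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
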